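# The Cost of Weak Learning When the Base Class Is Known

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiclass boosting learns a large-margin plurality vote over a base class by calling an agnostic learner for that class. For $k$ labels and margin $\gamma$, Brukhim, Hazan, Moran, Mukherjee and Schapire gave a booster that uses $O(\log k)$ examples and a proper weak learner with excess error below $\gamma/k$. Their lower bound covers boosters that do not know the class, output a plurality vote, and make fewer than $k$ calls. Assuming that one-way functions exist, we prove lower bounds for every polynomial-time algorithm, with none of these restrictions.

First, properness cannot be dropped. For $2n\le k\le 2^n$ we construct a class of Natarajan dimension $O(n)$ with an improper agnostic learner that uses $O(n\log k/\epsilon^2)$ examples and time $\mathrm{poly}(n,1/\epsilon)$. Learning its votes of margin $1/2$ in time $\mathrm{poly}(n)$ takes $\Omega(k)$ examples. This is nearly tight: a new booster, running in time $\mathrm{poly}(n,k)$, needs only $\tilde O(nk)$ examples with any such weak learner.

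Second, the excess error $\gamma/k$ cannot be raised. For fixed $k$, $\gamma\le1/2$ and $\epsilon>\gamma/k$, we use a public random string to construct a class that has an efficient proper learner with excess error $\epsilon$, but whose votes of margin $\gamma$ are not efficiently learnable. More generally, for all fixed $k$ and $\gamma$ and all but $k-1$ values of $\epsilon>0$, we determine the best accuracy that can be guaranteed in polynomial time.

## 1 Introduction

Boosting turns an algorithm for a simple learning problem into an algorithm for a harder one. With two labels, an efficient agnostic learner for a class $\mathcal H$ yields an efficient learner for large-margin majority votes over $\mathcal H$. When there are many labels, as in predicting a word or recognizing an object, one would like the same implication to hold at little extra cost.

Brukhim, Hazan, Moran, Mukherjee and Schapire [4] studied this question for weak learners that minimize the ordinary classification loss. Their booster needs a number of examples logarithmic in the number of labels $k$. It makes two demands of the weak learner. The returned hypothesis must belong to $\mathcal H$, and its excess error must be below $\gamma/k$, where $\gamma$ is the margin. At the usual statistical rate, each call therefore consumes about $k^2$ artificially labeled examples.

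They also proved that a polynomial cost in $k$ is necessary in an oracle model. The proof hides one hypothesis behind a secret label and requires the booster to output a vote that contains it. The target itself is a constant function. The difficulty disappears if the booster knows $\mathcal H$, may output another kind of predictor, or can afford $k$ calls.

**Learning with a Known Base Class.** We ask whether the cost belongs to the learning problem itself. Suppose that $\mathcal H$ is public and comes with an efficient weak learner whose code is also public. What does it take to learn votes over $\mathcal H$ by any efficient method?

A lower bound here needs a complexity assumption, since if $\mathrm P=\mathrm{NP}$ one can search for a consistent vote. It also needs a different kind of weak learner. An oracle can be told the secret that it is hiding. Our weak learner knows no more than the booster does, and it must succeed on every distribution, including distributions that depend on the secret.

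### 1.1 Contributions

We show that both demands of [4] are necessary if one-way functions exist, and we quantify what is lost when either is relaxed.

**The Cost of an Improper Weak Learner.** We construct a class of dimension $O(n)$ with an efficient improper agnostic learner. This learner attains the rate $O(n\log k/\epsilon^2)$ that [4] use for empirical risk minimization. Nevertheless, every efficient algorithm needs $\Omega(k)$ examples to learn votes of margin $1/2$ (Theorem 5). Thus the booster's own sample complexity becomes linear in $k$. If $k$ is superpolynomial, efficient learning is impossible.

**A Booster with Nearly Linear Sample Complexity.** For an improper weak learner, the standard compression argument bounds the booster's sample complexity by the total size of its queries, which is of order $k^2$. We save a factor of $k$ (Theorem 3), so the optimal exponent of $k$ is one. For large $k$, our booster uses far fewer examples than it passes to the weak learner in a single call.

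**The Cost of an Inaccurate Weak Learner.** For proper weak learners and fixed $k$ and $\gamma$, the answer is governed by the thresholds

$$\epsilon_L=\max\Big\{\frac{(L-1)\gamma}{k},\ \ \gamma+\frac{1-\gamma}{k}-\frac1L\Big\},\qquad L=1,\dots,k. \tag{1}$$

If the excess error lies strictly between $\epsilon_L$ and $\epsilon_{L+1}$, the best accuracy that can be guaranteed in polynomial time is $1/L$ (Corollary 8). In particular, for $\gamma\le1/2$ it drops from $1$ to $1/2$ exactly at $\gamma/k$. The underlying construction uses a public random string and no complexity assumption. It expresses every function in any efficiently computable family as a vote of constantly many base hypotheses (Theorem 7).

### 1.2 Related work

The closest result is the oracle lower bound of [4, Theorem 7]. It shows that a booster making $T$ calls needs excess error $O(T/k)$, or $\Omega(k/T)$ examples in some call, under the restrictions described above. The margin condition comes from Mukherjee and Schapire [19].

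Brukhim, Hanneke and Moran [3] propose an efficient booster that avoids plurality votes and has sample and oracle bounds independent of $k$. Brukhim, Daniely, Mansour and Moran [2] obtain such bounds from a weak learner that beats random guessing on any given list of labels. Our lower bounds leave the output unrestricted, so no change of aggregation rule gives such guarantees for the weak learners constructed here. The relation between accuracy $1/L$ and lists of labels is from [2], and was extended in [1]. It accounts for the second term in (1).

Several of our ingredients have earlier sources.

- Encoding a cryptographic key in the examples, so that enough of them reveal it, goes back to Decatur, Goldreich and Ron [8]; see also [22].
- Labels that identify their hypothesis appear in Daniely et al. [7].
- Boosting by relabeling without reweighting is due to Kalai and Kanade [17] and Feldman [11].
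- Stability of individual predictions was studied by Dwork and Feldman [10].
- Our Lemma 13 gives a two-source extractor together with a decoder. It uses the fact that low moments control the behavior of a majority [9], which was applied to extraction in [23]; see also [6].

## 2 Background

The domain $\mathcal X$ is finite and the label set is $[k]$. For a distribution $\mathcal D$ on $\mathcal X\times[k]$, write $\mathrm{acc}_{\mathcal D}(h)=\mathbb P_{\mathcal D}[h(x)=y]$. Let $\mathcal H\subseteq[k]^{\mathcal X}$ and $\gamma\in(0,1)$.

**Definition 1** (*$\gamma$-realizable distribution*). *A distribution $\mathbf D$ is $\gamma$-realizable if there is a distribution $\lambda$ on $\mathcal H$ such that, for every $(x,y)$ in the support of $\mathbf D$ and every $\ell\ne y$,*

$$\mathbb P_{h\sim\lambda}[h(x)=y]\ \ge\ \mathbb P_{h\sim\lambda}[h(x)=\ell]+\gamma.$$

On finite domains this agrees with [4, Definition 1].

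**Definition 2** (*Weak learner*). *An $(\epsilon,\delta)$-learner for $\mathcal H$ with sample size $m_w$ receives $m_w$ independent examples from an arbitrary distribution $\mathcal D$. With probability at least $1-\delta$ it returns a predictor $h$ with*

$$\mathrm{acc}_{\mathcal D}(h)\ge\max_{h^*\in\mathcal H}\mathrm{acc}_{\mathcal D}(h^*)-\epsilon.$$

*It is proper if $h$ always belongs to $\mathcal H$.*

The Natarajan dimension $d_N(\mathcal H)$ is the largest number of points that can each be assigned two distinct labels so that $\mathcal H$ realizes every choice among them. For constant $\delta$, empirical risk minimization is a proper learner with $m_w=O(d_N(\mathcal H)\log k/\epsilon^2)$. For constant margin and target error, the booster of [4] needs $\tilde O(d_N(\mathcal H)\log k)$ examples.

## 3 Boosting at the test point: algorithm and analysis

An improper weak learner may return a hypothesis that is useful only on the points it has seen. A query of $k^2$ examples will typically show it all of a much smaller training set. We therefore postpone boosting until the test point arrives, and include that point in the queries.

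As in [4, Lemma 2], a query assigns nearly uniform random labels to the training points. We give the test point exactly uniform labels. These two label distributions have divergence $O(1/k)$, so the weak learner can hardly tell which point is being tested.

---

**Algorithm 1** Boosting at the test point

**Input:** examples $(x_1,y_1),\dots,(x_m,y_m)$, a test point $x_0$, parameters $T,\eta$, and a weak learner $\mathcal W$.

1. For $t=1,\dots,T$:
   - For $0\le i\le m$, let $\pi_{t,i}$ be the distribution on $[k]$ with $\pi_{t,i}(\ell)\propto\exp\big(\eta\,|\{t'<t:h_{t'}(x_i)=\ell\}|\big)$.
   - Set $v_{t,i}(\ell)=\mathbb 1[\ell=y_i]-\pi_{t,i}(\ell)$ for $i\ge1$, and set $v_{t,0}=0$.
   - Let $\mathcal D_t$ choose $i$ uniformly from $\{0,\dots,m\}$ and return $(x_i,\ell)$ with probability $(1+v_{t,i}(\ell))/k$.
   - Give $\mathcal W$ a sample of size $m_w$ from $\mathcal D_t$, and receive $h_t$.
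2. Choose $\tau$ uniformly from $[T]$. Predict the most frequent label among $h_1(x_0),\dots,h_{\tau-1}(x_0)$, breaking ties in a fixed order.

---

**Theorem 3** (*Upper bound: examples*). *Let $\alpha\in(0,1)$ and $\epsilon=\gamma\alpha/(32k)$. Let $\mathcal W$ be an $(\epsilon,\epsilon)$-learner for $\mathcal H$, possibly improper, with sample size $m_w$. Run Algorithm 1 with*

$$\eta=\frac{\gamma\alpha}4,\qquad T=\Big\lceil\frac{128\ln k}{\gamma^2\alpha^2}\Big\rceil,\qquad m\ge\frac{8T}{\alpha}\cdot\frac{m_w}{k}.$$

*If $(x_0,y_0),\dots,(x_m,y_m)$ are drawn independently from a $\gamma$-realizable distribution, the prediction differs from $y_0$ with probability at most $\alpha$.*

**Runtime analysis.** Each prediction takes $T$ calls to $\mathcal W$, $T(m+1)$ evaluations of weak hypotheses, and further time polynomial in $T,m,m_w$ and $k$.

## 4 Accuracy upper bounds

The thresholds (1) increase strictly with $L$, starting at $\epsilon_1=0$. We put $\epsilon_{k+1}=\infty$. The second term of (1) minus the first equals $(L\gamma-1)(1/L-1/k)$. Hence the first term is the maximum when $L\gamma\le1$, and the second is the maximum otherwise.

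Below $\epsilon_L$, boosting narrows the label down to $L-1$ candidates.

**Theorem 4** (*Upper bound: accuracy*). *Let $2\le L\le k$ and $\Delta=\epsilon_L-\epsilon>0$. Put $T=\lfloor\ln(2^km)/(2\Delta^2)\rfloor+1$. Given $m$ examples from a $\gamma$-realizable distribution $\mathbf D$, a booster making $T$ calls to a proper $(\epsilon,\delta/T)$-learner finds a rule that assigns $L-1$ labels to each point. With probability at least $1-2\delta$, the probability under $\mathbf D$ that the true label is not among them is at most*

$$\frac{T\ln|\mathcal H|+\ln(1/\delta)}m.$$

*For fixed $k$ and $\Delta$, the booster runs in polynomial time.*

For $L=2$ and $\gamma\le1/2$, the condition is the requirement $\epsilon<\gamma/k$ of [4].

## 5 Matching lower bounds

### 5.1 Model definition

Classes are indexed by a size parameter $n$. A class is *efficiently evaluable* if its points and hypotheses have descriptions of length $\mathrm{poly}(n)$, and $h(x)$ can be computed in time $\mathrm{poly}(n)$. The evaluation algorithm and the weak learner may read a public string of polynomial length. Only Theorem 7 uses such a string.

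A *strong learner* is any family of randomized circuits of size $\mathrm{poly}(n)$ that receives $m(n)$ labeled examples and a test point, and outputs a label. Its accuracy is the probability that this label is correct, over the examples, the test point and its own randomness. The circuits may depend arbitrarily on the base class, the weak learner and the public string. This covers every polynomial-time booster, whatever it outputs and however it uses the weak learner's code.

One-way functions are assumed secure against polynomial-size circuits. We write $\mathrm{negl}(n)$ for a function that decays faster than every inverse polynomial. It may depend on the strong learner.

### 5.2 Results

**Theorem 5** (*Lower bound: examples*). *Assume that one-way functions exist, and let $2n\le k=k(n)\le2^n$. There is an efficiently evaluable class $\mathcal H$ with $k$ labels and $d_N(\mathcal H)\le2n+3$ such that:*

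1. *For all $\epsilon,\delta\in(0,1/2)$, it has an improper $(\epsilon,\delta)$-learner with running time $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$ and sample size*
$$m_w=O\Big(\frac{(n+\log(1/\delta))\log(k/\delta)}{\epsilon^2}\Big).$$
2. *Every strong learner that uses $m$ examples has accuracy at most $\frac12+\frac mk+\mathrm{negl}(n)$ on some $\frac12$-realizable distribution.*

Combining this with Theorem 3 and [4, Theorem 6] gives the following.

**Corollary 6.** *Assume that one-way functions exist. For the class of Theorem 5, consider the task of attaining error $1/4$ on all $\frac12$-realizable distributions.*

1. *Let $k=n^c$ for a fixed integer $c\ge2$. A strong learner needs $\Omega(k)$ examples, whereas $\tilde O(k^{1/c})$ suffice without a time limit.*
2. *For the same $k$, there is a strong learner that uses $O(k^{1+1/c}\log^2k)$ examples. This holds for every class with a weak learner as in Theorem 5.*
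3. *If $k=n^{\omega(1)}$, no strong learner performs the task.*

Since $c$ is arbitrary, the exponent of $k$ is exactly one. The margin $1/2$ cannot be increased either. At any larger constant margin, constant excess error gives hypotheses with accuracy above $1/2$. AdaBoost.M1 and a compression bound [21] then need only $\tilde O(n\log k)$ examples.

We turn to proper weak learners. The next theorem needs no complexity assumption.

**Theorem 7** (*Votes can express any efficient family*). *Fix $2\le L\le k$, $\gamma\in(0,1)$ and $\epsilon>\epsilon_L$. Let $f_s:\{0,1\}^n\to[L]$, for $s\in\{0,1\}^n$, be any family for which $f_s(x)$ is computable in polynomial time. There are a constant $q$ and efficiently evaluable classes $\mathcal H_\rho$ with $k$ labels, indexed by a public string $\rho$, such that:*

1. *For all but a $2^{-n}$ fraction of the strings $\rho$, and all $\delta>0$, the class $\mathcal H_\rho$ has a proper $(\epsilon,\delta)$-learner with running time $\mathrm{poly}(n,\log(1/\delta))$.*
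2. *For every $\rho$ and $s$, the function $f_s$ is an unweighted plurality vote of $q$ members of $\mathcal H_\rho$, with margin at least $\gamma$ at every point.*

*The degrees of the polynomials depend on the fixed parameters.*

One may take $f_s$ to be the circuit described by $s$. Efficient boosting from any excess error above $\epsilon_2$ would therefore learn all polynomial-size circuits.

**Corollary 8** (*The attainable accuracy*). *Assume that one-way functions exist. Fix $k$, $\gamma$, $L\in[k]$ and $\epsilon_L<\epsilon<\epsilon_{L+1}$. Consider efficiently evaluable classes that have a proper $(\epsilon,\delta)$-learner with running time $\mathrm{poly}(n,\log(1/\delta))$.*

1. *For every such class and every constant $\alpha>0$, some strong learner has accuracy at least $1/L-\alpha$ on all $\gamma$-realizable distributions.*
2. *For some such class, every strong learner has accuracy at most $1/L+\mathrm{negl}(n)$ on some $\gamma$-realizable distribution.*

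### 5.3 Proof overview

In both constructions the target is a pseudorandom function. A base hypothesis agrees with the target on part of the domain, and its behavior also encodes the key. In a suitable vote the encodings cancel, so labeled examples show only the pseudorandom function. The weak learner tries two things: memorizing frequent points, and decoding the key. We prove that on every distribution, one of them is good enough.

**Memorization and the decoding radius.** For Theorem 5, the encoding is a polynomial $p$ of degree at most $n$. Suppose that the pair $(x,y)$ appears $c(x,y)$ times in a sample of size $m$. Up to a logarithmic factor and sampling fluctuations, a cautious lookup table loses

$$\frac1m\sum_x\sqrt{c(x,p(x))}$$

in accuracy relative to the hypothesis that encodes $p$. Now run soft Reed–Solomon decoding with weights $\sqrt{c(x,y)}$. The squared weights sum to $m$, so the decoder finds $p$ once the same sum exceeds about $\sqrt{nm}$. The two cases meet at excess error $\sqrt{n/m}$, which is the statistical rate. The domain has about $k$ points, and an efficient strong learner must memorize a constant fraction of them.

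**Decoding with constantly many labels.** For Theorem 7 we need an exponentially large domain and a fixed alphabet. We map each point $x$ to a random sign vector, and color $x$ by quantizing the inner product of this vector with a codeword of the key. If a well-spread distribution makes the colors unbalanced, some low moment of the inner product is abnormal. The low-degree Fourier coefficients of the distribution then contain a noisy copy of the codeword, which can be decoded. If the colors are balanced, a lookup table loses little more than $\epsilon_L$.

## 6 Conclusion

Under one-way functions, neither requirement that [4] place on the weak learner can be relaxed, even when the base class is known and the learning algorithm is arbitrary. An improper weak learner with the usual statistical rate raises the booster's sample complexity from logarithmic to nearly linear in $k$. For fixed $k$ and $\gamma\le1/2$, a proper weak learner with excess error above $\gamma/k$ does not suffice for strong learning.

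We have not settled the endpoints $\epsilon=\epsilon_L$. We also do not know whether the weak learner in Theorem 7 can run in time polynomial in both $n$ and $k$.

# A Omitted proofs of Section 3

Here and in Section C.2 we use the standard comparison between Hellinger distance and relative entropy. For any two probability measures and any event $E$,

$$\big(\sqrt{P(E)}-\sqrt{P'(E)}\big)^2\le\mathrm{KL}(P\,\|\,P'). \tag{2}$$

## A.1 Proof of Theorem 3

Each $v_{t,i}$ has sum zero and entries at least $-1$, so $\mathcal D_t$ is a distribution. We compare Algorithm 1 with an *ideal run*, which knows $y_0$ and uses $v_{t,0}(\ell)=\mathbb 1[\ell=y_0]-\pi_{t,0}(\ell)$.

**The ideal run.** Write $\mathbb E_i$ for the average over $i\in\{0,\dots,m\}$, and put

$$e_t=\mathbb E_i[1-\pi_{t,i}(y_i)],\qquad\Psi_t=\mathbb E_i\ln\frac1{\pi_{t,i}(y_i)}.$$

Every predictor $h$ satisfies $\mathrm{acc}_{\mathcal D_t}(h)=\big(1+\mathbb E_i\,v_{t,i}(h(x_i))\big)/k$. For the distribution $\lambda$ of Definition 1,

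$$\mathbb E_{h\sim\lambda}\,v_{t,i}(h(x_i))=\sum_\ell\pi_{t,i}(\ell)\big(\mathbb P_\lambda[h(x_i)=y_i]-\mathbb P_\lambda[h(x_i)=\ell]\big)\ge\gamma\big(1-\pi_{t,i}(y_i)\big).$$

The expected excess error of $\mathcal W$ is at most $2\epsilon$. Hence, conditioned on the past, the expectation of $\mathbb E_i\,v_{t,i}(h_t(x_i))$ is at least $\gamma e_t-2k\epsilon$. By Hoeffding's lemma,

$$\Psi_{t+1}-\Psi_t=\mathbb E_i\Big[\ln\sum_\ell\pi_{t,i}(\ell)e^{\eta\mathbb 1[h_t(x_i)=\ell]}-\eta\mathbb 1[h_t(x_i)=y_i]\Big]\le-\eta\,\mathbb E_i\,v_{t,i}(h_t(x_i))+\frac{\eta^2}8.$$

Since $\Psi_1=\ln k$ and $\Psi_{T+1}\ge0$, summing over $t$ gives

$$\frac1T\sum_{t=1}^T\mathbb E[e_t]\le\frac1\gamma\Big(2k\epsilon+\frac{\ln k}{\eta T}+\frac\eta8\Big)\le\frac\alpha8.$$

If the plurality label at $x_i$ before round $t$ is not $y_i$, then $\pi_{t,i}(y_i)\le1/2$. So the vote before round $\tau$ errs on at most an $\alpha/4$ fraction of the $m+1$ examples in expectation. The ideal run treats these independent examples symmetrically. It therefore errs at $x_0$ with probability at most $\alpha/4$.

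**The actual run.** A transcript consists of the $m+1$ examples, all sampled pairs $(i,\ell)$, the random bits of $\mathcal W$, and $\tau$. Given the past, the two runs differ only in the label drawn when $i=0$. Bounding relative entropy by $\chi^2$-divergence, the ideal label distribution has relative entropy at most $\|v_{t,0}\|_2^2/k\le2/k$ with respect to the uniform one. The chain rule gives

$$\mathrm{KL}(\text{ideal}\,\|\,\text{actual})\le Tm_w\cdot\frac1{m+1}\cdot\frac2k\le\frac\alpha4.$$

By (2), the actual error probability is at most $\big(\sqrt{\alpha/4}+\sqrt{\alpha/4}\big)^2=\alpha$. $\square$

# B Omitted proofs of Section 4

## B.1 Proof of Theorem 4

A *constraint* is a pair $(i,J)$ with $i\in[m]$, $J\subseteq[k]\setminus\{y_i\}$ and $|J|=L-1$. There are at most $2^km$ constraints. We choose a number $\theta$ and distributions $Q_{i,J}$ on $[k]$ such that, for every distribution $p$ on $[k]$:

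- (a) If $p(y_i)\ge p(\ell)+\gamma$ for all $\ell\ne y_i$, then $\langle Q_{i,J},p\rangle\ge\theta+\epsilon_L$.
- (b) If $\langle Q_{i,J},p\rangle>\theta$, then $p(\ell)<p(y_i)$ for some $\ell\in J$.

Suppose first that $L\gamma\le1$. Take $\theta=1/k$, and let $Q_{i,J}$ give mass $L/k$ to $y_i$, zero to $J$, and $1/k$ to each other label. Both properties follow from

$$\langle Q_{i,J},p\rangle=\frac1k+\frac1k\sum_{\ell\in J}\big(p(y_i)-p(\ell)\big).$$

If $L\gamma>1$, take $\theta=1/L$ and let $Q_{i,J}$ be the point mass at $y_i$. Summing the margin inequalities gives $p(y_i)\ge\gamma+(1-\gamma)/k$, which is (a). Property (b) holds because $L$ labels cannot all have mass above $1/L$.

Run exponential weights over the constraints, charging $(i,J)$ the loss $Q_{i,J}(h_t(x_i))\in[0,1]$ in round $t$. The query distribution draws $(i,J)$ from the current weights and returns $(x_i,\ell)$ with $\ell\sim Q_{i,J}$. The weighted loss in round $t$ is then the accuracy of $h_t$ on this query.

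By (a), some member of $\mathcal H$ has accuracy at least $\theta+\epsilon_L$ on each query. So with probability at least $1-\delta$, every $h_t$ has accuracy at least $\theta+\Delta$. Let $p_i$ be the empirical distribution of $h_1(x_i),\dots,h_T(x_i)$. The regret of exponential weights is at most $\sqrt{(T/2)\ln(2^km)}$ [5, Theorem 2.2]. Hence every constraint satisfies

$$\langle Q_{i,J},p_i\rangle\ge\theta+\Delta-\sqrt{\frac{\ln(2^km)}{2T}}>\theta.$$

By (b), at most $L-2$ other labels receive at least as many votes as $y_i$. The rule that returns the $L-1$ labels with the most votes, with ties broken in a fixed order, is therefore correct on the whole sample.

There are at most $|\mathcal H|^T$ such rules. A rule that misses the label with probability above $a$ is correct on the sample with probability at most $e^{-am}$. A union bound completes the proof. $\square$

# C Lower bounds: omitted proofs of Section 5

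## C.1 Tools

We use two published decoding results.

**Lemma 9** (*Soft Reed–Solomon decoding* [13, 16]). *Let $\mathbb F$ be a finite field of characteristic two, and let $w(x,y)$ be nonnegative integer weights on $\mathbb F^2$, given by their nonzero entries. In time polynomial in $n$, $\log|\mathbb F|$ and $\sum w(x,y)$, one can list all polynomials $p$ of degree at most $n$ with*

$$\sum_xw(x,p(x))>\Big(n\sum_{x,y}w(x,y)\big(w(x,y)+1\big)\Big)^{1/2}.$$

**Lemma 10** (*Binary list decoding* [14]). *For every $n$ and $\theta\in(0,1)$ there is a code $C:\{0,1\}^n\to\{\pm1\}^K$ with $K\le\mathrm{poly}(n/\theta)$. In time $\mathrm{poly}(n/\theta)$ one can encode, and one can list all $s$ with $\langle C(s),w\rangle\ge\theta K$ for a given $w\in\{\pm1\}^K$.*

Hardness enters only through the following standard fact.

**Lemma 11.** *Assume that one-way functions exist, and fix $L\ge2$. There is a polynomial-time family $f_s:\{0,1\}^n\to[L]$, $s\in\{0,1\}^n$, with the following property. Let $s$ be uniform, and let examples be uniform on a subcube $U\subseteq\{0,1\}^n$ and labeled by $f_s$. Every strong learner with $m$ examples has average accuracy at most*

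$$\frac1L+\Big(1-\frac1L\Big)\frac m{|U|}+\mathrm{negl}(n).$$

*Proof.* Take a pseudorandom function with $n$-bit outputs [12, 15] and reduce its values modulo $L$. Replacing it by a uniformly random function into $[L]$ changes the accuracy by a negligible amount. The test point occurs in the sample with probability at most $m/|U|$. Otherwise its label is uniform and independent of the learner's input. $\square$

## C.2 Proof of Theorem 5

**The construction of $\mathcal H$.** Let $\mathbb F$ be the field whose size is the largest power of two not exceeding $k$. Then $|\mathbb F|>k/2\ge n$. Take $\mathcal X=\mathbb F$, and identify $\mathbb F$ both with a subset of the labels and with a subcube of $\{0,1\}^n$. Let $f_s$ be the family of Lemma 11 for $L=2$, with its values renamed $0,1\in\mathbb F$.

For a polynomial $p$ over $\mathbb F$ of degree at most $n$, let $s(p)\in\{0,1\}^n$ consist of the first bit of each of its $n$ nonconstant coefficients. The class $\mathcal H$ consists of the functions

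$$h_{p,b}(x)=\begin{cases}b&\text{if }f_{s(p)}(x)=b,\\p(x)&\text{otherwise,}\end{cases}\qquad b\in\{0,1\}.$$

**Dimension.** Suppose that $2n+4$ points are shattered, with two labels available at each. Choose a label other than $0$ at each of the first $n+1$ points, and a label other than $1$ at each of the next $n+1$.

If $h_{p,0}$ takes the chosen values, the first group determines $p$. If $h_{p,1}$ does, the second group determines $p$. So at most two hypotheses take the chosen values, and they cannot realize four patterns on the last two points. Hence $d_N(\mathcal H)\le2n+3$.

**Hardness.** Given $s$, choose $p$ with $s(p)=s$. Consider the uniform vote over $h_{p+a,b}$, for $a\in\mathbb F$ and $b\in\{0,1\}$. At a point $x$, the half with $b=f_s(x)$ votes for $f_s(x)$. The other half is spread uniformly over $\mathbb F$.

Thus the uniform distribution on $\mathcal X$, labeled by $f_s$, is $\frac12$-realizable. Lemma 11 bounds the accuracy, averaged over $s$, by $\frac12+\frac mk+\mathrm{negl}(n)$. This proves item 2.

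**The weak learner.** The learner draws two independent samples of size $m$ from $\mathcal D$, so $m_w=2m$. Let $c(x,y)$ count the occurrences of $(x,y)$ in the first sample, and put $\Lambda=\ln(6k^2/\delta)$. There are two kinds of candidates.

- *Lookup tables.* For $b\in\{0,1\}$, define $g_b$ as follows. Let $\hat y$ maximize $c(x,\cdot)$. If $\sqrt{c(x,\hat y)}>\sqrt{c(x,b)}+2\sqrt\Lambda$, set $g_b(x)=\hat y$. Otherwise set $g_b(x)=b$. Outside the sample, $g_b$ equals $b$.
- *Decoded hypotheses.* Apply Lemma 9 with $w(x,y)=\lceil\sqrt{c(x,y)}\rceil$ on $\mathbb F^2$. Include $h_{p,0}$ and $h_{p,1}$ for every listed $p$.

The learner returns the candidate with the highest accuracy on the second sample. Its running time is polynomial in $n$ and $m$.

For an integer $c\ge1$ and $w=\lceil\sqrt c\rceil$, we have $w(w+1)\le3\big((w-1)^2+1\big)\le3c$. The decoder therefore lists every $p$ with

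$$S_p:=\sum_x\sqrt{c(x,p(x))}>\sqrt{3nm}. \tag{3}$$

Fix a hypothesis $h_{p,b}$ of maximum accuracy under $\mathcal D$. Put

$$\mu(x,y)=m\mathcal D(x,y),\qquad\mu_x=\mu(x,p(x)),\qquad R=\sum_x\min\{\mu_x,\sqrt{\mu_x}\}.$$

*The table is good when $R$ is small.* The relative-entropy form of the Chernoff bound, together with (2), gives

$$\mathbb P\Big[\big|\sqrt{c(x,y)}-\sqrt{\mu(x,y)}\big|>\sqrt\Lambda\Big]\le2e^{-\Lambda}.$$

There are at most $k^2$ pairs, so with probability at least $1-\delta/3$ none deviates this much. On that event, the definition of $g_b$ implies, for all $x$ and $y$,

$$\mu(x,g_b(x))\ge\mu(x,b),\qquad\sqrt{\mu(x,g_b(x))}\ge\sqrt{\mu(x,y)}-4\sqrt\Lambda.$$

By the first inequality, $g_b$ loses nothing at points where $h_{p,b}(x)=b$. At all other points $h_{p,b}(x)=p(x)$, and the second inequality gives

$$\mu_x-\mu(x,g_b(x))\le\min\{\mu_x,\,8\sqrt{\Lambda\mu_x}\}.$$

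Summing over $x$,

$$\mathrm{acc}_{\mathcal D}(h_{p,b})-\mathrm{acc}_{\mathcal D}(g_b)\le\frac{8\sqrt\Lambda\,R}m. \tag{4}$$

*Decoding succeeds when $R$ is large.* If $c$ is binomial with mean $\mu>0$, then $\mathbb Ec^2\le\mu+\mu^2$. Hölder's inequality gives

$$\mathbb E\sqrt c\ge\frac{(\mathbb Ec)^{3/2}}{(\mathbb Ec^2)^{1/2}}\ge\frac\mu{\sqrt{1+\mu}}\ge\frac{\min\{\mu,\sqrt\mu\}}{\sqrt2}.$$

Hence $\mathbb ES_p\ge R/\sqrt2$. Replacing one example changes $S_p$ by at most one. By the bounded differences inequality [18], with probability at least $1-\delta/3$,

$$S_p\ge R/\sqrt2-\sqrt{m\ln(3/\delta)}. \tag{5}$$

Suppose that (4) and (5) hold. If $p$ is listed, an optimal hypothesis is a candidate. Otherwise (3) fails, and the excess error of $g_b$ is at most

$$8\sqrt{\frac{2\Lambda}m}\Big(\sqrt{3n}+\sqrt{\ln(3/\delta)}\Big).$$

Finally, there are at most $|\mathcal H|+2\le4k^{n+1}$ candidates, and they are independent of the second sample. By Hoeffding's inequality, with probability at least $1-\delta/3$ the selection costs a further $O\big(\sqrt{(n\log k+\log(1/\delta))/m}\big)$. The stated sample size makes the total at most $\epsilon$. This proves item 1. $\square$

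## C.3 A coloring whose imbalance reveals its key

Fix an integer $q\ge2$ and $\xi>0$. Call a random element of $\mathbb Z_q$ *$\xi$-balanced* if its law is within total variation distance $\xi$ of uniform.

Partition $\mathbb R$ into $q$ intervals with rational cut points, and let $\iota:\mathbb R\to\mathbb Z_q$ give the index of the interval. Choose the cut points so that $\iota$ of a standard Gaussian is $\xi/2$-balanced. For $z\in\{\pm1\}^K$ write $z_I=\prod_{i\in I}z_i$.

The next lemma is a qualitative form of the principle behind [9]. We include its short proof.

**Lemma 12.** *There is an even integer $r\ge2$ with the following property. If $K\ge r$ and a random $z\in\{\pm1\}^K$ satisfies*

$$\Big|\mathbb E\sum_{|I|=j}z_I\Big|\le\frac{K^{j/2}}r\qquad\text{for }j=1,\dots,r,$$

*then $\iota\big(K^{-1/2}\sum_iz_i\big)$ is $\xi$-balanced.*

*Proof.* Put $Z=K^{-1/2}\sum_iz_i$ and $u_j=K^{-j/2}\sum_{|I|=j}z_I$, with $u_0=1$ and $u_{-1}=0$. Since $z_i^2=1$,

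$$Zu_j=(j+1)u_{j+1}+\Big(1-\frac{j-1}K\Big)u_{j-1}.$$

Thus, for $K\ge a$, the power $Z^a$ is a linear combination of $u_0,\dots,u_a$ with coefficients bounded in terms of $a$ alone. The coefficient of $u_0$ is the value of $\mathbb EZ^a$ for uniform $z$. As $K\to\infty$, it tends to the $a$-th Gaussian moment.

Suppose there were a counterexample for every even $r$. Along this sequence, every moment of $Z$ would tend to the corresponding Gaussian moment. By the method of moments, $Z$ would converge in distribution to a standard Gaussian. Then $\iota(Z)$ would eventually be $\xi$-balanced, a contradiction. $\square$

**Lemma 13.** *There are an integer $N\le\mathrm{poly}(n)$, a polynomial-time function $\phi_\rho:\{0,1\}^n\times\{0,1\}^n\to\mathbb Z_q$ indexed by a string $\rho$ of polynomial length, and a polynomial-time decoder such that the following holds for all but a $2^{-n}$ fraction of the strings $\rho$. Given $\rho$ and any explicitly listed rational distribution $P$ on $\{0,1\}^n$ with $\max_xP(x)\le1/N$, the decoder returns a list containing every $s$ for which $\phi_\rho(s,x)$, with $x\sim P$, is not $\xi$-balanced.*

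*Proof.* Take $r$ from Lemma 12, and put

$$B=2(8n)^{r/2},\qquad\beta=\frac1{3rB}.$$

Let $C$ be the code of Lemma 10 for $\theta=\beta^2/4$. We may assume that its length satisfies $K\ge\max\{n,r\}$, by repeating codewords and decoding each block separately. Put $N=K^r$.

The string $\rho$ lists the coefficients of a polynomial of degree less than $N$ over the field of size $2^K$. Evaluating it defines a map $G:\{0,1\}^n\to\{\pm1\}^K$. For uniform $\rho$, the values of $G$ at any $N$ distinct points are independent and uniform. Define

$$\phi_\rho(s,x)=\iota\big(\langle C(s),G(x)\rangle/\sqrt K\big).$$

**Step 1: spread distributions have small Fourier weight.** Let $\Phi(x)$ be the vector $(G(x)_I)_{1\le|I|\le r}$. It has at most $N$ coordinates, so $\|\Phi(x)\|^2\le N$. We claim that for all but a $2^{-n}$ fraction of the strings $\rho$,

$$\big\|\mathbb E_{x\sim P}\Phi(x)\big\|\le3B\qquad\text{whenever }\max_xP(x)\le1/N. \tag{6}$$

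Fix a set $V$ of $w\le N$ points and scan it in lexicographic order. Keep a running sum $u$, initially zero. *Accept* $x$, and add $\Phi(x)$ to $u$, if $\langle u,\Phi(x)\rangle\le B\|u\|$. Otherwise reject $x$.

Given the earlier values of $G$, the quantity $\langle u,\Phi(x)\rangle$ is a polynomial of degree at most $r$ in uniform signs. Its $L_2$ norm is $\|u\|$. The Bonami inequality [20, Theorem 9.21] states that such a polynomial has $L_t$ norm at most $(t-1)^{r/2}$ times its $L_2$ norm, for $t\ge2$. Taking $t=8n$ and applying Markov's inequality, $x$ is rejected with conditional probability at most $2^{-8n}$.

So more than half of $V$ is rejected with probability at most $2^w2^{-4nw}$. The probability that this happens for some nonempty $V$ of size at most $N$ is at most

$$\sum_{w\ge1}2^{nw}\,2^w\,2^{-4nw}\le\sum_{w\ge1}2^{-2nw}\le2^{-n}.$$

Fix $\rho$ for which it happens for no $V$. Each acceptance gives $\|u+\Phi(x)\|^2\le(\|u\|+B)^2+N$. By induction, after $a$ acceptances we have $\|u\|\le Ba+\sqrt{Na}$.

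Now let $|V|=N$. Scan $V$, remove the accepted points, and repeat on the remainder, starting again from $u=0$. This partitions $V$ into sets $V_0,V_1,\dots$ with $|V_i|\le2^{-i}N$. Therefore

$$\Big\|\sum_{x\in V}\Phi(x)\Big\|\le BN+N\sum_{i\ge0}2^{-i/2}\le3BN.$$

Every $P$ in (6) is a mixture of uniform distributions on sets of size $N$. The claim follows from the triangle inequality.

**Step 2: imbalance exposes a vector correlated with the codeword.** Write $\hat P(I)=\mathbb E_{x\sim P}\,G(x)_I$. For each $J\subseteq[K]$ with $|J|<r$, define $v^J\in\mathbb R^K$ by

$$v^J_i=\begin{cases}\hat P(J\cup\{i\})&\text{if }i\notin J,\\0&\text{if }i\in J.\end{cases}$$

Suppose that $\phi_\rho(s,x)$ is not $\xi$-balanced, and put $c=C(s)$. Apply Lemma 12 to the coordinatewise product of $c$ and $G(x)$. It gives $j\in[r]$ with $\big|\sum_{|I|=j}c_I\hat P(I)\big|>K^{j/2}/r$. Hence

$$\sum_{|J|=j-1}|\langle c,v^J\rangle|\ge\Big|\sum_{|J|=j-1}c_J\langle c,v^J\rangle\Big|=j\Big|\sum_{|I|=j}c_I\hat P(I)\Big|>\frac{jK^{j/2}}r.$$

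On the other hand, the Cauchy–Schwarz inequality and (6) give

$$\sum_{|J|=j-1}\|v^J\|\le K^{(j-1)/2}\Big(j\sum_{|I|=j}\hat P(I)^2\Big)^{1/2}\le3B\sqrt j\,K^{(j-1)/2}.$$

Consequently some $J$ satisfies $|\langle c,v^J\rangle|>\beta\sqrt K\,\|v^J\|$.

**Step 3: rounding and decoding.** Multiply this $v^J$ by a scalar to obtain $v$ with $\|v\|^2=K$ and $\langle c,v\rangle>\beta K$. Clip the entries of $v$ to $[-2/\beta,2/\beta]$. This changes the inner product by at most

$$\sum_{i:\,|v_i|>2/\beta}|v_i|\le\frac\beta2\|v\|^2=\frac{\beta K}2.$$

The $i$-th clipped entry equals $(2/\beta)\,\mathbb E_a\,\mathrm{sign}(v_i-a)$, where $a$ is uniform in $[-2/\beta,2/\beta]$. So for some $a$, the word $(\mathrm{sign}(v_i-a))_{i\le K}$ has inner product at least $\beta^2K/4$ with $c$.

The decoder computes every $v^J$. For each, it forms the at most $K+1$ words obtained by thresholding, together with their negations, and applies Lemma 10 to all of them. The union of the resulting lists contains $s$. Since $r$ is a constant, the running time is polynomial. $\square$

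## C.4 Proof of Theorem 7

The threshold $\epsilon_L$ is continuous in $\gamma$. By increasing $\gamma$ slightly, we may assume that it is rational. Choose a rational $\xi>0$ with $\epsilon_L+3\xi\le\epsilon$. Choose $q$ and a map $\psi:\mathbb Z_q\to[k]\cup\{\star\}$ that takes the value $\star$ exactly $\gamma q$ times and each label exactly $(1-\gamma)q/k$ times. Take $N$ and $\phi_\rho$ from Lemma 13, and put $M=\lceil kN/\xi\rceil$.

**The construction of $\mathcal H_\rho$.** The class contains all functions $\{0,1\}^n\to[k]$ that are constant outside a set of at most $M$ points. For each $s\in\{0,1\}^n$ and $j\in\mathbb Z_q$, it also contains

$$h_{s,j}(x)=\begin{cases}f_s(x)&\text{if }\psi(\phi_\rho(s,x)+j)=\star,\\\psi(\phi_\rho(s,x)+j)&\text{otherwise.}\end{cases}$$

The class is efficiently evaluable, and $\ln|\mathcal H_\rho|\le\mathrm{poly}(n)$.

As $j$ ranges over $\mathbb Z_q$, so does $\phi_\rho(s,x)+j$. In the uniform vote over $j$, the label $f_s(x)$ therefore receives weight $\gamma+(1-\gamma)/k$. Every other label receives weight $(1-\gamma)/k$. This proves item 2.

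**The weak learner.** Fix $\rho$ for which Lemma 13 holds. Draw $O((\ln|\mathcal H_\rho|+\ln(1/\delta))/\xi^2)$ examples, and let $P$ be their empirical distribution. With probability at least $1-\delta$, every hypothesis in $\mathcal H_\rho$ has empirical accuracy within $\xi/2$ of its true accuracy. It therefore suffices to find a member of $\mathcal H_\rho$ with excess error at most $\epsilon_L+2\xi$ under $P$.

Let $A$ be the set of points whose marginal probability under $P$ exceeds $1/M$. Then $|A|\le M$. Put $w_\ell=P[x\notin A,\ y=\ell]$. Let $g$ predict a most probable label at each point of $A$, and a label maximizing $w_\ell$ everywhere else. Then $g\in\mathcal H_\rho$.

For each $\ell$ with $w_\ell\ge\xi/k$, let $P_\ell$ be the law of $x$ conditioned on $x\notin A$ and $y=\ell$. Its probabilities are at most $k/(M\xi)\le1/N$, so we can run the decoder on it. The learner returns the empirically best hypothesis among $g$ and all $h_{s,j}$ for which $s$ appears in some list.

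It remains to compare $g$ with a hypothesis $h_{s,j}$ whose key appears in no list. On $A$, the hypothesis $g$ is at least as accurate. Outside $A$, it correctly labels mass $\max_\ell w_\ell$.

Since $f_s$ takes values in $[L]$, the event $h_{s,j}(x)=\ell$ forces $\phi_\rho(s,x)$ into a fixed subset of $\mathbb Z_q$ of density

$$a_\ell=\frac{1-\gamma}k+\gamma\,\mathbb 1[\ell\le L].$$

Under each $P_\ell$, the color $\phi_\rho(s,x)$ is $\xi$-balanced. The labels with $w_\ell<\xi/k$ have total mass at most $\xi$. Thus, outside $A$, the hypothesis $h_{s,j}$ correctly labels mass at most $\sum_\ell w_\ell a_\ell+2\xi$.

There is a distribution $\nu$ on $[k]$ with $a_\ell\le\nu_\ell+\epsilon_L$ for every $\ell$:

- If $L\gamma\le1$, take $\nu_\ell=a_\ell-(L-1)\gamma/k$. These numbers are at least $(1-L\gamma)/k\ge0$, and they sum to one.
- If $L\gamma>1$, take $\nu$ uniform on $[L]$. For $\ell\le L$ we have $a_\ell=1/L+\epsilon_L$. For $\ell>L$ we have $a_\ell=(1-\gamma)/k\le\epsilon_L$.

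Hence $\sum_\ell w_\ell a_\ell\le\max_\ell w_\ell+\epsilon_L$, and so

$$\mathrm{acc}_P(h_{s,j})\le\mathrm{acc}_P(g)+\epsilon_L+2\xi.$$

This proves item 1. $\square$

## C.5 Proof of Corollary 8

For item 1 with $L=k$, guess a uniformly random label. For $L<k$, apply Theorem 4 with $L+1$ in place of $L$ and with $\delta=\alpha/4$. Since $T=O(\log m)$ and $\ln|\mathcal H|\le\mathrm{poly}(n)$, polynomially many examples give a list of $L$ labels that contains the true label with overall probability at least $1-\alpha$. Predict a uniformly random member of the list.

Item 2 is trivial for $L=1$. For $L\ge2$, apply Theorem 7 to the family of Lemma 11, and fix for each $n$ a string $\rho$ satisfying item 1 of that theorem. For every $s$, the uniform distribution on $\{0,1\}^n$ labeled by $f_s$ is $\gamma$-realizable. A strong learner uses only polynomially many examples. By Lemma 11, its accuracy is at most $1/L+\mathrm{negl}(n)$ for some $s$. $\square$
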